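\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{fed}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{nota}[teo]{Notation}

\def\la{\lambda}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\adm{\Lambda\text{-adm}_h(A)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Global convergence rates of the thick-restart Lanczos method\\ and $\Lambda$-admissible subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
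We obtain global convergence rates for the thick-restart Lanczos method, that is, the implicitly restarted Lanczos method with exact shifts. We work in exact arithmetic with one starting vector; every cycle keeps $\ell$ Ritz vectors and adds $m$ Lanczos vectors. After $\ell+N$ matrix-vector products, the error in the largest eigenvalue, relative to the width of the spectrum, is
\[
O\Big(\frac{L^2}{N^2}+\frac{L^2}{N\,m\,(\ell+L)}\Big),
\]
where $L=1+\log(1/\omega)$ and $\omega$ is the initial overlap with the top eigenspace. No eigen-gap is assumed. Hence a basis of $O(\sqrt N)$ vectors retains the worst-case rate of $N$ unrestarted steps. For fixed $\ell$, $m$ and $\omega\leq 1/(8\ell)$, the bound is sharp up to an absolute constant as $N\to\infty$. We extend the upper bound to the $h\leq \ell$ largest eigenvalues, at the cost of logarithmic factors; these eigenvalues must then be distinct, and their separation enters through its logarithm. Finally, let $\la_h$ lie in a cluster of spread $\delta$ enclosed by gaps of size $\gamma$. Under a non-degeneracy condition, the Ritz subspace reaches distance $O(\sqrt{h\delta/\gamma})$ from the $\Lambda$-admissible subspaces at a rate governed by $\gamma$, even when the cluster has more than $\ell$ eigenvalues.
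\end{abstract}

\section{Introduction}

Approximating a few extreme eigenvalues of a large self-adjoint matrix $A$, together with a subspace that carries them, is a basic problem of numerical linear algebra. Let $\la_1\geq\ldots\geq\la_n$ be the eigenvalues of $A$, scaled so that $\la_1-\la_n=1$, and let $\cX_i$ be spanned by the first $i$ eigenvectors. Krylov methods that keep their whole basis are well understood, also in the absence of eigen-gaps. From a random start, $N$ Lanczos steps approximate $\la_1$ with error $O(\log^2 n/N^2)$ \cite{KW}. When $n$ is large in terms of the accuracy, no method based on matrix-vector products does better \cite{SER}. There are similar upper bounds for several eigenvalues \cite{MMM,MM}.

Recently, Arrieta Zuccalli and Massey \cite{AZM} studied the subspaces produced by such methods when $\la_h$ belongs to a cluster $\la_{j+1}\geq\ldots\geq\la_k$. They call an $h$-dimensional subspace $\cS$ \emph{$\Lambda$-admissible} if $\cX_j\subset\cS\subset\cX_k$. They bound the distance from this class to subspaces $\phi(A)(\cW)$, where $\phi$ is a polynomial and $h\leq\dim\cW<k$. So a subspace that is too small to hold the cluster can still profit from the gaps at both ends of the cluster. To get a rate from their bound one has to control $\phi$ on the unwanted eigenvalues, as one can for monomials and Chebyshev polynomials.

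A standard solver produces subspaces of exactly this form, but it chooses $\phi$ by itself. This is the implicitly restarted Lanczos method with exact shifts \cite{Sor}, on which the symmetric solver of ARPACK \cite{LSY} is based. It is equivalent to the thick-restart Lanczos method \cite{Mor,SSW,WS}. Each cycle keeps $\ell$ Ritz vectors and performs $m$ further Lanczos steps. The retained subspace is $\phi(A)(\cW_0)$, where $\dim\cW_0=\ell$ and the roots of $\phi$ are the Ritz values discarded so far. Our aim is to determine how good this polynomial is.

The previous results that we know are of three kinds. Sorensen \cite{Sor} and Aishima \cite{Ais} proved convergence theorems without a rate. Beattie, Embree, Rossi and Sorensen \cite{BER,BES} obtained bounds in terms of $\phi$, which give rates when the shifts are prescribed. Knyazev \cite{Kny} and Zhou and Neymeyr \cite{ZN} obtained estimates for one cycle: they describe how a Ritz value lying between two consecutive eigenvalues approaches the upper one, in terms of the gap between the two. We are not aware of a global bound for exact shifts that is free of eigen-gaps and improves on the rate of the power method.

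Our first main result is such a bound. Suppose that the starting vector has overlap at least $\omega$ with the top eigenspace, and let $L=1+\log(1/\omega)$; for a random start, $L=O(\log n)$ with high probability. After $t$ cycles, the largest Ritz value satisfies
\begin{equation}\label{eq intro}
\la_1-\mu_1^{(t)}\leq C\,\Big(\frac{L^2}{N^2}+\frac{L^2}{N\,m\,(\ell+L)}\Big)\,,\qquad N=tm\,,
\end{equation}
with an absolute constant $C$. The first term is the unrestarted rate, and the second is the price of restarting. We show that the second term is attained, up to an absolute constant, for every fixed $\ell$, $m$ and $\omega\leq 1/(8\ell)$ once $t$ is large. Notice that the storage is governed by the \emph{sum} $\ell+m$, while the price of restarting is governed by the \emph{product} $\ell m$. The retained vectors therefore help even when there is no gap below them. With $\ell=m\approx\sqrt N$, restarting costs only a constant factor in the worst case.

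We then prove a similar bound for the $h$-th Ritz value, $h\leq\ell$, with additional logarithmic factors. Here $L$ also contains $h$ times the logarithm of the inverse separation of the eigenvalues involved, as it does without restarts \cite{MMM}. As a consequence, we carry the proximity analysis of \cite{AZM} over to the Ritz subspaces of the restarted method, down to a distance determined by the spread of the cluster.

The proofs compare two estimates for the sum $\tau=\sum_\sigma (z-\sigma)^{-1}$ over all shifts $\sigma$, where $z$ is the target value. The shifts are not located one by one. We show that, as long as the target has not been reached, $\tau$ grows about as fast as it would for Chebyshev shifts, and also that $\tau$ cannot exceed a bound that decreases with $\ell$. All results concern exact arithmetic, a single starting vector and fixed $\ell$ and $m$, without locking. Block versions are not covered.

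The paper is organized as follows. Section \ref{sec prelis} collects notation and known facts. In Section \ref{sec filter} we describe the method and prove the inequality on which our analysis rests. The main results are stated in Section \ref{sec main} and proved in Section \ref{sec proofs}.

\section{Preliminaries}\label{sec prelis}

\subsection{General notation}

Let $\K=\R$ or $\K=\C$. Throughout, $A\in\K^{n\times n}$ is self-adjoint, with eigenvalues $\la_1\geq\ldots\geq\la_n$ and orthonormal eigenvectors $x_1,\ldots,x_n$, and $\cX_i=\text{span}\{x_1,\ldots,x_i\}$. The subspaces that we study do not change if $A$ is translated or multiplied by a positive number, so we assume that
\[
\la_1-\la_n=1\,.
\]
We write $E_z$ for the spectral projection of $A$ corresponding to $[z,\infty)$. The Ritz values and vectors on a subspace are the eigenvalues and eigenvectors of the compression of $A$ to it; Ritz values are listed in non-increasing order. The letter $C$ denotes absolute constants.

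The Chebyshev polynomials of the first kind satisfy $T_d(1+2y)=\cosh(2d\,\text{arsinh}\sqrt y)$ for $y\geq 0$. Hence, for $0\leq y\leq 1$, we have $T_d(1+2y)\geq\cosh(d\sqrt y)$, and so
\begin{equation}\label{eq cheb}
T_d(1+2y)\geq \tfrac12\, e^{d\sqrt y}\qquad\text{and}\qquad \log T_d(1+2y)\geq \tfrac25\min\{d\sqrt y,\ d^2y\}\,.
\end{equation}

\subsection{Krylov subspaces}

The following facts can be found in \cite{Par}. Suppose that $K_d(A,v)=\text{span}\{v,Av,\ldots,A^{d-1}v\}$ has dimension $d$. In the Lanczos basis $e_1,\ldots,e_d$, the compression of $A$ to this subspace is a real tridiagonal matrix $J_d$ with off-diagonal entries $0<\beta_i\leq 1$. Its eigenvalues are distinct, and
\begin{equation}\label{eq exact}
p(A)v=p(J_d)v\qquad\text{whenever}\quad\deg p<d\,.
\end{equation}
In particular, $\|p(A)v\|\leq\|v\|\max|p(\mu)|$ for such $p$, where $\mu$ runs over the Ritz values. Let $\chi_d(x)=\det(x-J_d)$ and $\chi_0=1$. If $K_d(A,v)$ is not invariant under $A$, then the next Lanczos vector is the unit vector
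\begin{equation}\label{eq lanczos}
e_{d+1}=\frac{\chi_d(A)v}{\|v\|\,\beta_1\cdots\beta_d}\ \perp\ K_d(A,v)\,.
\end{equation}

\subsection{$\Lambda$-admissible subspaces}

\begin{nota}\label{nota adm}
Let $0\leq j<h<k<n$ be such that $\la_j>\la_{j+1}$ and $\la_k>\la_{k+1}$, where $\la_0=\infty$. We set
\[
\gamma=\min\{\la_j-\la_{j+1},\ \la_k-\la_{k+1}\}\qquad\text{and}\qquad\delta=\la_{j+1}-\la_k\,.
\]
Following \cite{AZM}, we let $\adm=\{\cS:\ \dim\cS=h,\ \cX_j\subset\cS\subset\cX_k\}$. For a subspace $\cT$ of dimension $h$, we let $d_F(\adm,\cT)$ be the minimum of $\|\sin\Theta(\cS,\cT)\|_F$ over this class. Here $\Theta$ is the diagonal matrix of principal angles and $\|\cdot\|_F$ is the Frobenius norm.
\end{nota}

\begin{rem}[Ritz values control the distance to the class]\label{rem deficit}
Let $\cT$ have dimension $h$ and Ritz values $\mu_1\geq\ldots\geq\mu_h>\la_{k+1}$. Then
\begin{equation}\label{eq deficit}
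d_F(\adm,\cT)^2\leq\frac2\gamma\,\sum_{i=1}^h(\la_i-\mu_i)\,.
\end{equation}
Indeed, $\cT\cap\cX_k^\perp=\{0\}$. Under this condition, \cite[Theorem 4.2]{AZM} states that the distance is at most $\|\sin\Theta(\cX_j,\cT)\|_F+\|\sin\Theta(\cX_k,\cT)\|_F$. Let $p_i$ be the squared norm of the projection of $x_i$ onto $\cT$. The squares of these two terms are $\sum_{i\leq j}(1-p_i)$ and $\sum_{i>k}p_i$. Since $\sum_i p_i=h$,
\[
\sum_{i\leq h}(\la_i-\mu_i)=\sum_{i\leq h}(\la_i-\la_h)(1-p_i)+\sum_{i>h}(\la_h-\la_i)p_i\geq\gamma\sum_{i\leq j}(1-p_i)+\gamma\sum_{i>k}p_i\,,
\]
and Eq. \eqref{eq deficit} follows.
\end{rem}

\section{Thick restarts as polynomial filters}\label{sec filter}

\begin{fed}[Thick-restart Lanczos method]\label{def method}
Let $\ell,m\geq1$ and let $u\in\K^n$ be a unit vector. Set $\cW_0=K_\ell(A,u)$. For $s=0,1,\ldots$, form
\[
\cK_s=\cW_s+A(\cW_s)+\ldots+A^m(\cW_s)
\]
and let $\cW_{s+1}$ be spanned by the Ritz vectors of the $\ell$ largest Ritz values on $\cK_s$. The remaining Ritz values are the \emph{shifts} of this cycle. We denote the Ritz values on $\cW_s$ by $\mu_1^{(s)}\geq\ldots\geq\mu_\ell^{(s)}$.
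\end{fed}

\begin{rem}[The filter]\label{rem filter}
We recall the structure of the method \cite{Mor,Sor,WS}. Suppose that $\cW_s=K_\ell(A,u_s)$, as is the case for $u_0=u$, and that $\cK_s=K_{\ell+m}(A,u_s)$ is not invariant. Let $J$ be the compression of $A$ to $\cK_s$. Let $\psi_s$ be a polynomial of degree $m$, with positive leading coefficient, whose roots are the shifts. By Eq. \eqref{eq exact}, $\psi_s(A)y=\psi_s(J)y$ for $y\in\cW_s$. Thus $\psi_s(A)$ maps $\cW_s$ into $\cW_{s+1}$, and the image has dimension $\ell$. By induction,
\[
\cW_s=\phi_s(A)(\cW_0)=K_\ell(A,u_s)\,,\qquad\text{where}\quad\phi_s=\psi_0\cdots\psi_{s-1}\quad\text{and}\quad u_s=\phi_s(A)u\,.
\]
Computing $\cW_t$ takes $\ell+tm$ products with $A$ and a basis of $\ell+m+1$ vectors. By interlacing, $\mu_a^{(s)}\leq\mu_a^{(s+1)}\leq\la_a$. Hence all roots of $\phi_s$ are smaller than $\mu_\ell^{(s)}$.

Let $V_s$ be the positive multiple of $\phi_s(x)\prod_{a\leq\ell}(x-\mu_a^{(s)})$ such that $\|V_s(A)u\|=1$. By Eq. \eqref{eq lanczos}, $V_s(A)u$ and $V_{s+1}(A)u$ are the Lanczos vectors $e_{\ell+1}$ and $e_{\ell+m+1}$ generated by $u_s$.
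\end{rem}

\begin{rem}[Breakdown]\label{rem break}
If $\cK_s$ is invariant, the method stops with exact eigenpairs. Consider the distinct eigenvalues of $A$ whose eigenspaces are not orthogonal to $u$. By interlacing in the cyclic subspace of $u$, none of the $\ell$ largest of them has been used as a shift. Thus they are the largest Ritz values on $\cK_s$, and nothing remains to be estimated. From now on we assume that no breakdown occurs in the cycles under consideration.
\end{rem}

The filter $\phi_s$ may be very large at some unwanted eigenvalues. The next result says that, on the retained subspace, it nevertheless behaves like a non-negative increasing function.

\begin{pro}\label{pro key}
Let $s\leq s'$ and $f=\phi_{s'}/\phi_s$. For every $y\in\cW_s$ and every $x\geq\mu_\ell^{(s')}$,
\[
\ip{f(A)y}{(x-A)f(A)y}\leq f(x)^2\,\ip{y}{(x-A)y}\,.
\]
\end{pro}

\begin{proof}
By induction it is enough to consider one cycle, so $f=\psi_s$. With $J$ as in Remark \ref{rem filter}, we can replace $A$ by $J$ on both sides. It then suffices to check that $\psi_s(\mu)^2(x-\mu)\leq\psi_s(x)^2(x-\mu)$ for every eigenvalue $\mu$ of $J$. If $\mu$ is a shift, the left-hand side is zero and $x>\mu$. Otherwise, both $\mu$ and $x$ lie to the right of all shifts, where $\psi_s^2$ is increasing.
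\end{proof}

\section{Main results}\label{sec main}

Throughout this section we use the notation of Definition \ref{def method}. We let $t\geq1$ be the number of cycles and we set $N=tm$.

\subsection{The largest eigenvalue}

\begin{teo}\label{teo top}
Assume that $\|E_{\la_1}u\|\geq\omega>0$ and let $L=1+\log(1/\omega)$. Then
\[
\la_1-\mu_1^{(t)}\leq 5000\,\Big(\frac{L^2}{N^2}+\frac{L^2}{N\,m\,(\ell+L)}\Big)\,.
\]
\end{teo}
\begin{proof}
See Section \ref{sec proof top}.
\end{proof}

For large $t$ the second term dominates. Its dependence on each of $N$, $m$, $\ell$ and $L$ is the correct one.

\begin{teo}\label{teo lower}
Fix $\ell,m\geq1$ and $0<\omega\leq1/(8\ell)$, and let $L=1+\log(1/\omega)$. For every sufficiently large $t$, there exist a real diagonal matrix $A$ with $\la_1-\la_n=1$ and a unit vector $u$ with $\|E_{\la_1}u\|\geq\omega$ such that
\[
\la_1-\mu_1^{(t)}>\frac{1}{1000}\ \frac{L^2}{N\,m\,(\ell+L)}\,.
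\]
\end{teo}
\begin{proof}
See Section \ref{sec proof lower}.
\end{proof}

\begin{rem}[Random starts and the choice of $\ell$]\label{rem random}
If $u$ is uniformly distributed on the unit sphere, then $|\ip{u}{x_i}|\geq p/\sqrt n$ with probability at least $1-p$, for each $i$. So Theorem \ref{teo top} holds with that probability for $L=1+\log(\sqrt n/p)$.

Suppose that $\ell+m=M$ is prescribed. For $\ell=1$ the price of restarting is of order $L/(NM)$. For $\ell=m=M/2\geq L$ it is of order $L^2/(NM^2)$, and the error is $O(L^2/N^2)$ for all $N\leq M^2$. This gives a worst-case justification for the practice of keeping about half of the basis.

We have not tried to optimize the constants. Notice also that the starting vector in Theorem \ref{teo lower} is specially chosen, and that the threshold for $t$ depends on $\ell$, $m$ and $\omega$.
\end{rem}

\subsection{Several eigenvalues}

For $h\geq1$ and $z\in\R$, we measure the quality of the starting vector by
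\[
\omega_h(z)=\min\{\,\|E_z\,q(A)u\|:\ q\text{ is monic of degree }h-1\,\}\leq 1\,.
\]
This number is positive exactly when $u$ has non-zero components for at least $h$ distinct eigenvalues in $[z,\infty)$. For $0<\eps\leq1$ and $L\geq1$ we set
\[
\kappa(\eps)=\lceil\log(e/\eps)\rceil\qquad\text{and}\qquad
\cN(\eps,L)=\frac{\kappa(\eps)\,L}{\sqrt\eps}+\frac{\kappa(\eps)^2\,L^2}{\eps\,m\,(\ell+L)}\,.
\]
Without the factors $\kappa(\eps)$, this is the number of products that Theorem \ref{teo top} requires for accuracy $\eps$, up to a constant.

\begin{teo}\label{teo several}
There is an absolute constant $C$ with the following property. Let $1\leq h\leq\ell$, $0<\eps\leq1$ and $z\in\R$, and assume that $\omega_h(z)>0$. Let $L=h+\kappa(\eps)+\log(1/\omega_h(z))$. Then
\[
\mu_h^{(t)}>z-\eps\qquad\text{whenever}\qquad N\geq C\,\cN(\eps,L)\,.
\]
\end{teo}
\begin{proof}
See Section \ref{sec proof several}.
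\end{proof}

\begin{rem}[The size of $L$]\label{rem L}
Choose any $h$ eigenvalues $\xi_1,\ldots,\xi_h\geq z$ at mutual distances at least $\Delta$, where $0<\Delta\leq 1$. A monic $q$ of degree $h-1$ satisfies $\sum_i q(\xi_i)/\prod_{i'\neq i}(\xi_i-\xi_{i'})=1$, so $|q(\xi_i)|\geq\Delta^{h-1}/h$ for some $i$. For a random start we get, with probability at least $1-p$,
\[
L\leq C\,\Big(\log\frac{n}{p\,\eps}+h\log\frac2\Delta\Big)\,.
\]
In particular, suppose that $\la_1,\ldots,\la_h$ are separated by $\Delta$. Applying the theorem to each index $i\leq h$ with $z=\la_i$, we get $\la_i-\mu_i^{(t)}<\eps$ for all $i\leq h$ after $O(\cN(\eps,L))$ products, rounded up to a full cycle. Nothing is assumed about $\la_h-\la_{h+1}$ or $\la_h-\la_{\ell+1}$. Some dependence on $\Delta$ is unavoidable, because a single starting vector cannot detect multiplicities.
\end{rem}

\subsection{Proximity to $\Lambda$-admissible subspaces}

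In the next result the rate depends on the enveloping gaps. It does not require $\ell\geq k$, so the restarts may cut through the cluster.

\begin{teo}\label{teo adm}
Consider Notation \ref{nota adm} with $h\leq\ell$. Assume that $\omega=\min\{\omega_j(\la_j),\,\omega_h(\la_k)\}$ is positive, where the first entry is omitted if $j=0$. Let $0<\eps\leq1$ and $L=h+\kappa(\gamma)+\log(1/(\eps\omega))$. Let $\cV_t$ be spanned by the first $h$ Ritz vectors on $\cW_t$. There is an absolute constant $C$ such that, if
\[
N\geq 2m+C\,\Big(\cN(\gamma,L)+\frac{\log(2h/\eps)}{\gamma\,m}\Big)\,,
\]
then
\[
\sum_{i=1}^h(\la_i-\mu_i^{(t)})\leq(h-j)\,\delta+\eps\qquad\text{and}\qquad
d_F(\adm,\cV_t)\leq\sqrt{\frac{2\,((h-j)\,\delta+\eps)}{\gamma}}\ .
\]
\end{teo}
\begin{proof}
See Section \ref{sec proof adm}.
\end{proof}

For a random start, $\omega>0$ holds almost surely if $\la_1,\ldots,\la_j$ are distinct and the cluster contains at least $h-j$ distinct eigenvalues. By Remark \ref{rem L}, the gaps inside the cluster then enter only through their logarithms. If $\la_1,\ldots,\la_h$ are distinct, the term containing $\delta$ can be removed at a slower rate, by combining Remark \ref{rem L} with Eq. \eqref{eq deficit}.

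\section{Several proofs}\label{sec proofs}

\subsection{Estimates for the shifts}

We first study a run of the method that has not yet reached its target.

\begin{nota}\label{nota proofs}
Fix $t\geq1$, $1\leq h\leq\ell$, $z\in\R$, $0<\eps\leq1$ and $\omega>0$. Let $q_s(x)=\prod_{a<h}(x-\mu_a^{(s)})$ and assume that
\begin{equation}\label{eq hyp}
\mu_h^{(t)}\leq z-\eps\qquad\text{and}\qquad\|E_z\,q_s(A)u\|\geq\omega\quad\text{for}\quad1\leq s\leq t\,.
\end{equation}
Then $\la_n<z\leq\la_1$ and $\omega\leq\|q_s(A)u\|\leq1$. We translate $A$ so that $z=0$, and we write $E=E_0$. We set $r=\ell-h+1$, and
\[
B=1\quad\text{if }h=1\,,\qquad B=\sqrt{2/\eps}\quad\text{if }h>1\,.
\]
We let $L$ be any number such that $L\geq1+\log(B/\omega)$.

The shifts of the first $t$ cycles lie in $[-1,0)$. We normalize $\psi_s(0)=1$, and we let $\tau_s=\sum1/|\sigma|$, where $\sigma$ runs over the roots of $\phi_s$. Since $\phi_s(x)=\prod(1+x/|\sigma|)$, we have $\phi_s\geq1$ on $[0,\infty)$. Moreover, for $\zeta\in\C$, $s\leq s'\leq t$ and $x\geq\mu_\ell^{(s')}$,
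\begin{equation}\label{eq expo}
|\phi_s(\zeta)|\leq e^{\tau_s|\zeta|}\qquad\text{and}\qquad0<(\phi_{s'}/\phi_s)(x)\leq e^{(\tau_{s'}-\tau_s)x}\,.
\end{equation}
\end{nota}

\begin{lem}\label{lem norm}
Let $0\leq s\leq s'\leq t$ with $s'\geq1$, and let $v=q_{s'}(A)u_s$. Then the Ritz values on $K_r(A,v)$ lie in $[\mu_\ell^{(s)},-\eps]$, and
\[
\omega\leq\|Ev\|\leq\|v\|\leq B\,e^{-\eps\tau_s/2}\,.
\]
In particular, $\|v\|\leq e^L\omega$ and $\tau_t\leq2L/\eps$.
\end{lem}

\begin{proof}
We have $K_r(A,v)\subset\cW_s$, which gives the lower bound for the Ritz values. Let $y\in K_r(A,v)$ and $f=\phi_{s'}/\phi_s$. Then $f(A)y=(p\,q_{s'})(A)u_{s'}$ for some $p$ with $\deg(p\,q_{s'})<\ell$. By Eq. \eqref{eq exact}, this vector of $\cW_{s'}$ is orthogonal to the first $h-1$ Ritz vectors. Hence $\ip{f(A)y}{(-\eps-A)f(A)y}\geq0$. Proposition \ref{pro key} with $x=-\eps$ now gives $\ip{y}{(-\eps-A)y}\geq0$, which is the upper bound for the Ritz values.

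The inequality $\|Ev\|\geq\omega$ follows from Eq. \eqref{eq hyp}, since $\phi_s\geq1$ on $[0,\infty)$. Next, write $v=\phi_s(A)v_0$, where $v_0=q_{s'}(A)u\in\cW_0$ and $\|v_0\|\leq1$. Let $x=-\eps/2$. By the first part, Proposition \ref{pro key} and Eq. \eqref{eq expo},
\[
\frac\eps2\,\|v\|^2\leq\ip{v}{(x-A)v}\leq\phi_s(x)^2\,\ip{v_0}{(x-A)v_0}\leq e^{-\eps\tau_s}\,.
\]
This is the claim for $h>1$. If $h=1$ then $v=u_s$. In this case, for $i<s$, we have $0\leq\psi_i\leq\psi_i(-\eps)$ at all Ritz values on $\cK_i$. So $\|u_{i+1}\|\leq\psi_i(-\eps)\|u_i\|$, and $\|v\|\leq\phi_s(-\eps)\leq e^{-\eps\tau_s}$. The bound for $\tau_t$ follows by taking $s=s'=t$.
\end{proof}

The next lemma shows that the Ritz values cannot accumulate just below the target.

\begin{lem}\label{lem count}
Let $0\leq s<t$, and let $-D_1>\ldots>-D_{r+m}$ be the Ritz values on $\cK_s$ other than the $h-1$ largest. Then
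\begin{equation}\label{eq count}
D_i\geq\frac{\eps\,i^2}{9L^2}\qquad\text{for}\quad1\leq i\leq r+m\,.
\end{equation}
Consequently, for every $g>0$,
\begin{equation}\label{eq count2}
\#\{a\geq h:\ \mu_a^{(t)}>-g\}\leq3L\sqrt{g/\eps}\qquad\text{and}\qquad
\sum_{a=h}^\ell\log\Big(1+\frac{g}{|\mu_a^{(t)}|}\Big)\leq10L\sqrt{g/\eps}\,.
\end{equation}
\end{lem}

\begin{proof}
Let $v=q_{s+1}(A)u_s$. By Eq. \eqref{eq exact} and a dimension count, $K_{r+m}(A,v)$ is spanned by the Ritz vectors on $\cK_s$ that correspond to $-D_1,\ldots,-D_{r+m}$. Notice that $D_1\geq\eps$. Fix $i$ and consider the polynomial of degree $r+m-1$
\[
p(x)=T_{i-1}\Big(1+\frac{2(x+\eps)}{D_i}\Big)\prod_{i'>i}\Big(1+\frac{x}{D_{i'}}\Big)\,.
\]
It satisfies $|p|\leq1$ at each of $-D_1,\ldots,-D_{r+m}$, and $p\geq T_{i-1}(1+2\eps/D_i)$ on $[0,\infty)$. By Lemma \ref{lem norm},
\[
T_{i-1}(1+2\eps/D_i)\ \omega\leq\|p(A)v\|\leq\|v\|\leq e^L\omega\,.
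\]
Eq. \eqref{eq cheb} gives $(i-1)\sqrt{\eps/D_i}\leq L+\log2\leq2L$. Hence $i\leq3L\sqrt{D_i/\eps}$, which is Eq. \eqref{eq count}. For Eq. \eqref{eq count2}, take $s=t-1$ and use $\sum_{i\geq1}\log(1+c^2/i^2)\leq\int_0^\infty\log(1+c^2/x^2)\,dx=\pi c$, with $c=3L\sqrt{g/\eps}$.
\end{proof}

We now improve the bound $\tau_t\leq 2L/\eps$ when many vectors are retained. The idea is that a large value of $\tau_t$ pushes all retained Ritz values towards the target, and Lemma \ref{lem count} forbids this.

\begin{pro}\label{pro tau}
With Notation \ref{nota proofs}, we have $\ \tau_t\leq\dfrac{500\,L^2}{\eps\,(r+L)}$.
\end{pro}

\begin{proof}
If $r\leq L$, this follows from Lemma \ref{lem norm}. Assume that $r>L$, and set
\[
\eta_s=-\mu_\ell^{(s)}\qquad\text{and}\qquad\eta_*=\frac{\eps\,r^2}{9L^2}\,.
\]
By Lemma \ref{lem count}, $\eta_0\geq\ldots\geq\eta_t\geq\eta_*$. We prove two bounds for the increments of $\tau$.

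First, the $i$-th shift of cycle $s$ has modulus $D_{r+i}\geq\max\{\eta_{s+1},\,\eta_*i^2/r^2\}$. Therefore,
\begin{equation}\label{eq one cycle}
\tau_{s+1}-\tau_s\leq\int_0^\infty\min\Big\{\frac1{\eta_{s+1}},\,\frac{r^2}{\eta_*x^2}\Big\}\,dx=\frac{2r}{\sqrt{\eta_*\,\eta_{s+1}}}\,.
\end{equation}

Second, let $s<s'\leq t$. Put $f=\phi_{s'}/\phi_s$, $v=q_{s'}(A)u_s$, $p(x)=\prod_{h\leq a<\ell}(x-\mu_a^{(s')})$ and $y=p(A)v\in K_r(A,v)$. The roots of $p$ and the Ritz values on $K_r(A,v)$ lie in $[-\eta_s,0]$. By Lemma \ref{lem norm},
\[
\|y\|\leq\eta_s^{r-1}e^L\omega\qquad\text{and}\qquad\ip{y}{(x-A)y}\leq\eta_s\|y\|^2\quad\text{for}\quad x\leq0\,.
\]
By Eq. \eqref{eq exact}, $f(A)y=\prod_{a<\ell}(A-\mu_a^{(s')})\,u_{s'}$ is a multiple of the last Ritz vector on $\cW_{s'}$. Using Eq. \eqref{eq count} and $(r-1)!\geq(r/e)^{r-1}$, we get
\[
\|f(A)y\|\geq\|Ef(A)y\|\geq p(0)\,\omega\geq\Big(\frac{\eta_*}{r^2}\Big)^{r-1}((r-1)!)^2\,\omega\geq\Big(\frac{\eta_*}{e^2}\Big)^{r-1}\omega\,.
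\]
Proposition \ref{pro key} with $x=-\eta_{s'}/2$, together with Eq. \eqref{eq expo}, gives
\[
\frac{\eta_{s'}}2\,\|f(A)y\|^2\leq e^{-\eta_{s'}(\tau_{s'}-\tau_s)}\ \eta_s\,\|y\|^2\,.
\]
We insert the bounds for $\|y\|$ and $\|f(A)y\|$. Since $2\eta_s/\eta_{s'}\leq(e^2\eta_s/\eta_*)^2$ and $L<r$, we obtain
\begin{equation}\label{eq many cycles}
\tau_{s'}-\tau_s\leq\frac{2r}{\eta_{s'}}\Big(3+\log\frac{\eta_s}{\eta_*}\Big)\,.
\end{equation}

For $i\geq0$, let $I_i=\{0\leq s\leq t:\ 2^i\eta_*\leq\eta_s<2^{i+1}\eta_*\}$. The non-empty sets $I_i$ are intervals that partition $\{0,\ldots,t\}$. By Eq. \eqref{eq many cycles}, $\tau$ increases by at most $2r(4+i)2^{-i}/\eta_*$ between the first and the last element of $I_i$. By Eq. \eqref{eq one cycle}, it increases by at most $2r\,2^{-i/2}/\eta_*$ in the cycle that enters $I_i$. Since $\tau_0=0$,
\[
\tau_t\leq\frac{2r}{\eta_*}\sum_{i\geq0}\big((4+i)2^{-i}+2^{-i/2}\big)\leq\frac{27\,r}{\eta_*}=\frac{243\,L^2}{\eps\,r}\leq\frac{500\,L^2}{\eps\,(r+L)}\,.\qedhere
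\]
\end{proof}

\subsection{Proof of Theorem \ref{teo top}}\label{sec proof top}

It remains to bound $\tau_t$ from below. We use the fact that the restarted Lanczos process also runs a restarted conjugate gradient method for every shifted linear system. This idea comes from the study of matrix functions; see \cite{FGS}, and \cite{EEG} for thick restarts.

We can assume that $\eps=\la_1-\mu_1^{(t)}>0$. Then Notation \ref{nota proofs} applies with $h=1$, $z=\la_1=0$ and $r=\ell$. Let $g=\max\{\eps,m^{-2}\}\leq1$. For a real polynomial $F$ with $F(g)\neq0$, set
\[
\cE(F)=\frac{\ip{F(A)u}{(g-A)^{-1}F(A)u}}{F(g)^2}\,.
\]
We claim that $V_{s+1}$ minimizes $\cE$ among the polynomials $F=\phi_s\,p$ with $\deg p\leq\ell+m$. Indeed, $F/F(g)-V_{s+1}/V_{s+1}(g)=(g-x)G(x)$ for a polynomial $G$ with $G(A)u\in\cK_s$. Since $V_{s+1}(A)u\perp\cK_s$,
\[
\cE(F)=\cE(V_{s+1})+\ip{G(A)u}{(g-A)G(A)u}\geq\cE(V_{s+1})\,.
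\]
Taking $F(x)=V_s(x)\,T_m(1+2x)$, we get $\cE(V_{s+1})\leq T_m(1+2g)^{-2}\,\cE(V_s)$. The same argument with $\cW_0$ in place of $\cK_s$ gives $\cE(V_0)\leq\cE(1)\leq1/g$. On the other hand, the eigenvalue $\la_1=0$ alone gives $\cE(V_t)\geq\omega^2V_t(0)^2/(g\,V_t(g)^2)$. Hence,
\[
\omega\ T_m(1+2g)^t\leq\frac{V_t(g)}{V_t(0)}=\phi_t(g)\prod_{a=1}^\ell\Big(1+\frac g{|\mu_a^{(t)}|}\Big)\,.
\]
We take logarithms and use Eqs. \eqref{eq cheb}, \eqref{eq expo} and \eqref{eq count2}. Since $m\sqrt g\geq1$ and $g\geq\eps$,
\[
\tfrac25\,N\sqrt g\leq g\,\tau_t+11L\sqrt{g/\eps}\,.
\]
By Lemma \ref{lem norm}, $\tau_t\sqrt g\leq\tau_t/m+2L/\sqrt\eps$. Proposition \ref{pro tau} now yields
\[
N\leq\frac{33\,L}{\sqrt\eps}+\frac{1250\,L^2}{\eps\,m\,(\ell+L)}\,.
\]
One of the two terms is at least $N/2$, and the theorem follows by solving for $\eps$.\qed

\subsection{Proof of Theorem \ref{teo several}}\label{sec proof several}

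When the target lies inside the spectrum, the form $\cE$ is indefinite and the previous argument fails. We replace it by a counting argument, which is the source of the factors $\kappa(\eps)$. The polynomials $q_s$ are monic of degree $h-1$, so Theorem \ref{teo several} follows from the next result with $\omega=\omega_h(z)$.

\begin{pro}\label{pro general}
Assume Eq. \eqref{eq hyp} and let $L=h+\kappa(\eps)+\log(1/\omega)$. Then $N<C\,\cN(\eps,L)$.
\end{pro}

\begin{proof}
Write $\kappa=\kappa(\eps)$ and $\tau=\tau_t$. This value of $L$ is allowed in Notation \ref{nota proofs}. Since $L\geq h$, we have $r+L\geq(\ell+L)/2$. By Proposition \ref{pro tau}, it is enough to show that
\begin{equation}\label{eq goal}
N\leq C\,\Big(\frac{\kappa L}{\sqrt\eps}+\frac{\kappa^2\tau}{m}\Big)\,.
\end{equation}
Each of the $N$ shifts contributes at least $1$ to $\tau$, so Eq. \eqref{eq goal} holds if $m\leq10\kappa$. Assume that $m>10\kappa$, and set
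\[
b=\min\{m,\lfloor10\kappa/\sqrt\eps\rfloor\}\,,\qquad g=(10\kappa/b)^2\,,\qquad\zeta=\mathrm{i}g\in\C\,.
\]
Then $b\geq10\kappa$ and $e^{1-\kappa}\leq\eps\leq g\leq1$.

\smallskip
\noindent\emph{Step 1: a group of Lanczos steps.} Consider the Lanczos process started at $u_s$, with matrices $J_d$ for $d\leq\ell+m$. Let $U_d=\phi_s\chi_d/(\|u_s\|\beta_1\cdots\beta_d)$, so that $U_\ell=V_s$ and $U_{\ell+m}=V_{s+1}$. Let $\nu(d)$ be the number of eigenvalues of $J_d$ larger than $-g$. By interlacing, $\nu$ is non-decreasing. For $d<d'$, Cramer's rule gives
\[
\frac{U_d(\zeta)}{U_{d'}(\zeta)}=\beta_{d+1}\cdots\beta_{d'}\,\frac{\chi_d(\zeta)}{\chi_{d'}(\zeta)}=\beta_{d'}\,\big[(\zeta-J_{d'})^{-1}\big]_{d+1,\,d'}\,.
\]
The resolvent has norm at most $1/g$. Hence,
\begin{equation}\label{eq any}
|U_{d'}(\zeta)|\geq e^{-\kappa}\,|U_d(\zeta)|\,.
\end{equation}
We claim that, moreover,
\begin{equation}\label{eq good}
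|U_{d'}(\zeta)|\geq e^{7\kappa}\,|U_d(\zeta)|\qquad\text{if}\quad d'-d\geq b\quad\text{and}\quad\nu(d')=\nu(d)\,.
\end{equation}
Let $S$ be the principal submatrix of $J_{d'}$ with indices $d+2,\ldots,d'$. Deleting row and column $d+1$ from $J_{d'}$ leaves $J_d\oplus S$. As $\nu(d')=\nu(d)$, interlacing shows that the spectrum of $S$ lies in $[-1,-g]$. Again by Cramer's rule,
\[
\frac{U_d(\zeta)}{U_{d'}(\zeta)}=\beta_{d+1}\,\beta_{d'}\,\big[(\zeta-J_{d'})^{-1}\big]_{d+1,\,d+1}\ \frac{\beta_{d+2}\cdots\beta_{d'-1}}{\det(\zeta-S)}\,.
\]
Since $|\det(\zeta-S)|\geq|\det S|$, the last fraction is bounded in modulus by the upper right entry of $S^{-1}$. We estimate this entry by polynomial approximation, as in \cite{DMS}. Let $p(x)=T_{b-2}(1+2(x+g))/T_{b-2}(1+2g)$. Then $(1-p(x))/x$ is a polynomial of degree $b-3$, while $S$ is tridiagonal of size at least $b-1$. So $S^{-1}$ and $p(S)S^{-1}$ have the same upper right entry, and its modulus is at most $1/(g\,T_{b-2}(1+2g))$. By Eq. \eqref{eq cheb},
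\[
\frac{|U_{d'}(\zeta)|}{|U_d(\zeta)|}\geq g^2\,T_{b-2}(1+2g)\geq\tfrac12\,e^{2-2\kappa}\,e^{10\kappa-2}\geq e^{7\kappa}\,.
\]

\smallskip
\noindent\emph{Step 2: counting the groups.} Split the $m$ steps of each cycle into $\lfloor m/b\rfloor$ groups of at least $b$ consecutive steps. In total there are $R\geq N/(2b)$ groups. Let $R'$ be the number of groups during which $\nu$ increases. At a restart, $\nu$ decreases by the number of shifts larger than $-g$. There are at most $g\tau$ such shifts altogether. After the last restart, $\nu\leq h+3L\sqrt{g/\eps}$ by Eq. \eqref{eq count2}. Hence,
\[
R'\leq4L\sqrt{g/\eps}+g\tau\,.
\]
Eq. \eqref{eq any}, with $s=0$, $d=0$ and $d'=\ell$, gives $|V_0(\zeta)|\geq e^{-\kappa}$. Applying Eq. \eqref{eq any} or \eqref{eq good} to each group, we get
\[
\log|V_t(\zeta)|\geq\kappa\,(7R-8R'-1)\,.
\]

\smallskip
\noindent\emph{Step 3: conclusion.} Write $V_t=c\,\phi_t\,q_t\,p$, where $c>0$ and now $p(x)=\prod_{a\geq h}(x-\mu_a^{(t)})$. Then $1\geq\|EV_t(A)u\|\geq c\,p(0)\,\omega$. Also $|q_t(\zeta)|\leq2^{(h-1)/2}$. By Eqs. \eqref{eq expo} and \eqref{eq count2},
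\[
\log|V_t(\zeta)|\leq\log(1/\omega)+h+g\tau+10L\sqrt{g/\eps}\leq g\tau+11L\sqrt{g/\eps}\,.
\]
The last three inequalities give $R\leq C\,(L\sqrt{g/\eps}+g\tau)$. Since $b\sqrt g=10\kappa$,
\[
N\leq2bR\leq C\,\Big(\frac{\kappa L}{\sqrt\eps}+\frac{\kappa^2\tau}{b}\Big)\,.
\]
If $b=m$, this is Eq. \eqref{eq goal}. Otherwise $b\geq5\kappa/\sqrt\eps$, and $\kappa^2\tau/b\leq\kappa L/\sqrt\eps$ by Lemma \ref{lem norm}.
\end{proof}

\subsection{Proof of Theorem \ref{teo adm}}\label{sec proof adm}

We treat separately the eigenvalues above the cluster and those inside it.

Let $j\geq1$ and suppose that $\sum_{a\leq j}(\la_a-\mu_a^{(t)})>\eps/2$. The same inequality then holds for every $s\leq t$. Let $q_s(x)=\prod_{a\leq j}(x-\mu_a^{(s)})$. The polynomial $q_s(x)-\prod_{a\leq j}(x-\la_a)$ agrees with $q_s$ at $\la_1,\ldots,\la_j$. It has degree $j-1$, and its leading coefficient is $\sum_{a\leq j}(\la_a-\mu_a^{(s)})$. Hence,
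\[
\|E_{\la_j}q_s(A)u\|\geq\tfrac\eps2\,\omega_j(\la_j)\geq\tfrac\eps2\,\omega\qquad\text{for}\quad s\leq t\,.
\]
Moreover, $\mu_{j+1}^{(t)}\leq\la_{j+1}\leq\la_j-\gamma$. So Eq. \eqref{eq hyp} holds with $j+1$, $\la_j$, $\gamma$ and $\eps\omega/2$ in place of $h$, $z$, $\eps$ and $\omega$. Proposition \ref{pro general} gives $N<C\,\cN(\gamma,L)$, contrary to the hypothesis. Therefore,
\begin{equation}\label{eq above}
\sum_{a\leq j}(\la_a-\mu_a^{(t)})\leq\eps/2\,.
\end{equation}

Next, by Theorem \ref{teo several} with $z=\la_k$, there is $t_1$ such that $t_1m\leq m+C\,\cN(\gamma,L)$ and $\mu_h^{(t_1)}>\la_k-\gamma/2$. From this point on we use the classical estimate for one cycle (see \cite{Kny,ZN}), whose short proof we include. Set
\[
\rho(x)=\frac{\la_k-x}{x-\la_{k+1}}\,,\qquad p(x)=T_m(1+2(x-\la_{k+1}))\,,\qquad P=T_m(1+2\gamma)\,.
\]
Suppose that $\mu=\mu_h^{(s)}\in(\la_{k+1},\la_k)$. Define $\mu'\in(\mu,\la_k)$ by $\rho(\mu')=P^{-2}\rho(\mu)$, and let
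\[
c=\frac{\mu'-\la_{k+1}}{\mu-\la_{k+1}}=P^2\,\frac{\la_k-\mu'}{\la_k-\mu}\,.
\]
We have $|p|\leq1$ on $[\la_n,\la_{k+1}]$ and $p\geq P$ on $[\la_k,\la_1]$. Thus $p(x)^2(x-\mu')\geq c\,(x-\mu)$ on both intervals. It follows that $A-\mu'$ is positive semi-definite on $p(A)(\cV_s)\subset\cK_s$. This subspace has dimension $h$, because $\ker p(A)\subset\cX_k^\perp$ and $\cV_s\cap\cX_k^\perp=\{0\}$. By the min-max principle, $\mu_h^{(s+1)}\geq\mu'$.

Since $\rho(\mu_h^{(t_1)})\leq1$, we conclude that $\la_k-\mu_h^{(t)}\leq P^{-2(t-t_1)}$. By Eq. \eqref{eq cheb}, this is at most $\eps/(2h)$ as soon as
\[
(t-t_1)\,m\geq C\,\log(2h/\eps)\,\Big(\frac1{\sqrt\gamma}+\frac1{\gamma m}\Big)\,.
\]
The hypothesis on $N$ guarantees this, since $\log(2h/\eps)\leq L$. So $\la_i-\mu_i^{(t)}\leq\delta+\eps/(2h)$ for $j<i\leq h$. Together with Eq. \eqref{eq above}, this proves the first inequality of the theorem. The second follows from Remark \ref{rem deficit}.\qed

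\subsection{Proof of Theorem \ref{teo lower}}\label{sec proof lower}

The example consists of a narrow cluster at the top of the spectrum and $m$ further eigenvalues. The latter force the shifts to stay close to the roots of a Chebyshev polynomial. The mechanism is the two-cycle of restarted iterations on $m+1$ points, which goes back to Akaike \cite{Aka} and Forsythe \cite{For}.

\smallskip
\noindent\emph{Step 1: the shape of the cluster.} Let $M=\log(1/\omega)$ and $a=M^2/(100(\ell+M))$. We construct a measure $\nu=\omega^2\delta_0+\rho$, where $\rho$ has mass $1/2$ and is supported on finitely many points of $(-\infty,-2]$, at least $\ell$ in number, such that
\begin{equation}\label{eq negative}
\int(x+1)\,p(x)^2\,e^{\theta x}\,d\nu(x)<0\qquad\text{for}\quad0\leq\theta\leq a
\end{equation}
and every real polynomial $p\neq0$ with $\deg p<\ell$.

First take $d\rho=\frac a2\,e^{a(x+2)}dx$ on $(-\infty,-2]$. Use the variable $w=-(a+\theta)(x+2)$, and let $\|p\|^2=\int_0^\infty p^2e^{-w}dw$. Then $\int p^2e^{\theta x}d\rho\geq\frac14e^{-2a}\|p\|^2$. The point $x=0$ corresponds to $w=-w_0$, with $0<w_0\leq4a$. The Laguerre polynomials $\mathcal L_i$ are orthonormal for this norm, and
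\[
0<\mathcal L_i(-w_0)=\sum_{d=0}^i\binom id\frac{w_0^d}{d!}\leq e^{2\sqrt{iw_0}}\,.
\]
By the Cauchy--Schwarz inequality, $p(0)^2\leq\ell\,e^{8\sqrt{\ell a}}\|p\|^2$. So the integral in Eq. \eqref{eq negative} is at most
\[
\big(\omega^2\ell\,e^{8\sqrt{\ell a}}-\tfrac14e^{-2a}\big)\,\|p\|^2\,.
\]
This is negative, because $4\omega\ell\leq1/2$ and $2a+8\sqrt{\ell a}<M$.

Eq. \eqref{eq negative} involves only the moments $\int x^ie^{\theta x}d\rho$ with $i<2\ell$. These can be approximated by the moments of a finitely supported measure of the same mass, uniformly for $0\leq\theta\leq a$. By compactness we obtain $\nu=\sum_i\nu_i\delta_{z_i}$ as required. For the same reason, Eq. \eqref{eq negative} survives sufficiently small changes of the weights $\nu_ie^{\theta z_i}$, uniformly in $\theta$.

\smallskip
\noindent\emph{Step 2: one cycle.} Let $\xi_d=(\cos(d\pi/m)-1)/2$ for $0\leq d\leq m$, so that $\xi_0=0$ and $\xi_m=-1$. For small $\eps>0$, let $A$ be diagonal with eigenvalues $\eps z_i$ and $\xi_1,\ldots,\xi_m$. Consider a vector whose squared components are $e^{\alpha_i}$ at $\eps z_i$ and $\eps^{2\ell}b_d$ at $\xi_d$, where $\alpha_i\in\R$ and $b_d>0$. There are more than $\ell+m$ of them, so there is no breakdown. By Heine's formula \cite[Section 2.2]{Sze}, the polynomial whose roots are the $\ell+m$ Ritz values is
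\[
\chi(x)=\frac{\sum_S w_S\prod_{\la\in S}(x-\la)}{\sum_Sw_S}\,.
\]
Here $S$ runs over the sets of $\ell+m$ eigenvalues, and $w_S$ is the product of their squared components times their squared Vandermonde determinant.

Every $S$ has $\ell+i$ points in the cluster, for some $i\geq0$. Then $w_S$ has exact order $2\ell m+\ell(\ell-1)+i(i-1)$ in $\eps$. After cancelling the common power, $\chi$ extends smoothly to $\eps=0$, where only the terms with $i=0$ and $i=1$ remain. Let $H_i(\alpha)>0$ be the $i\times i$ Hankel determinant of the measure $\sum_{i'} e^{\alpha_{i'}}\delta_{z_{i'}}$. Summing over the choices of points in the cluster produces the factors $H_\ell$ and $H_{\ell+1}$. A second use of Heine's formula shows that, at $\eps=0$, $\chi$ equals $x^\ell$ times the monic orthogonal polynomial of degree $m$ for
\[
\sum_{d=0}^mW_d\,\delta_{\xi_d}\,,\qquad\text{where}\quad W_0=\frac{H_{\ell+1}(\alpha)}{H_\ell(\alpha)}\quad\text{and}\quad W_d=b_d\,\xi_d^{2\ell}\quad(d\geq1)\,.
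\]
The roots of the latter are simple and lie in $(-1,0)$. Hence the shifts extend smoothly to $\eps=0$, and so does the polynomial $\psi$ that vanishes at the shifts and has $\psi(0)=1$.

Let $c_d=\prod_{d'\neq d}|\xi_d-\xi_{d'}|^{-1}$. We replace the variables $b_d$ by
\[
y_d=\log\frac{W_d/c_d}{W_0/c_0}\,,\qquad1\leq d\leq m\,.
\]
At $\eps=0$, the orthogonality of $\psi$ to all polynomials of smaller degree means that $W_d\,\psi(\xi_d)$ is proportional to $(-1)^dc_d$. That is, $\psi(\xi_d)=(-1)^de^{-y_d}$. If also $y=0$, then $\psi(x)=T_m(1+2x)$ and $\psi'(0)=2m^2$.

A cycle multiplies the squared components by $\psi^2$. At $\eps=0$ it therefore fixes $\alpha$ and sends $y$ to $-y$. So it has the form
\begin{equation}\label{eq map}
\alpha\mapsto\alpha+\eps\,G(\eps,\alpha,y)\,,\qquad y\mapsto-y+\eps\,F(\eps,\alpha,y)\,,
\end{equation}
where $F$ and $G$ are smooth near $\eps=0$, and $G_i(0,\alpha,0)=4m^2z_i$.

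\smallskip
\noindent\emph{Step 3: many cycles.} Given a large $t$, set
\[
\eps=\frac{L^2}{1000\,t\,m^2\,(\ell+L)}\,.
\]
Since $M\geq\log8$, we have $M\geq2L/3$, and so $4m^2\eps t\leq a$. Start with $\alpha_i=\log\nu_i$ and $y=0$. For small $\eps$ the squared components add up to at most $1$. Hence the normalized starting vector satisfies $\|E_{\la_1}u\|\geq\omega$.

Fix a compact neighborhood of the segment $\{((\log\nu_i+\theta z_i)_i,\,0):\ 0\leq\theta\leq a\}$. As long as the iterates $(\alpha^{(s)},y^{(s)})$ remain in it, Eq. \eqref{eq map} gives
\[
y^{(s+2)}=y^{(s)}+\eps\,\big(F(\eps,\alpha^{(s+1)},y^{(s+1)})-F(\eps,\alpha^{(s)},y^{(s)})\big)\,.
\]
Thus $\|y^{(s+2)}\|\leq(1+K\eps)\|y^{(s)}\|+K\eps^2$, with $K$ independent of $\eps$. Since $y^{(0)}=0$, $y^{(1)}=O(\eps)$ and $t=O(1/\eps)$, it follows that $y^{(s)}=O(\eps)$ for $s\leq t$. Then Eq. \eqref{eq map} gives
\[
\alpha_i^{(s)}=\log\nu_i+4m^2\eps s\,z_i+O(\eps)\,.
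\]
By induction, for small $\eps$ the iterates do remain in the neighborhood up to time $t$.

Finally, let $p\neq0$ be real with $\deg p<\ell$. The eigenvalues $\xi_1,\ldots,\xi_m$ are smaller than $-\eps$. So, up to a positive normalizing factor,
\[
\ip{p(A)u_t}{(A+\eps)\,p(A)u_t}\leq\eps\sum_i(z_i+1)\,p(\eps z_i)^2\,e^{\alpha_i^{(t)}}<0\,,
\]
by Step 1 with $\theta=4m^2\eps t$. Hence $\mu_1^{(t)}<-\eps=\la_1-\eps$.\qed

\begin{thebibliography}{99}
{\small

\bibitem{Ais} K. Aishima, Global convergence of the restarted Lanczos and Jacobi--Davidson methods for symmetric eigenvalue problems. Numer. Math. 131 (2015), 405--423.

\bibitem{Aka} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11 (1959), 1--16.

\bibitem{AZM} F. Arrieta Zuccalli, P. Massey, $\Lambda$-admissible subspaces of self-adjoint matrices. arXiv:2602.11976 (2026).

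\bibitem{BER} C. Beattie, M. Embree, J. Rossi, Convergence of restarted Krylov subspaces to invariant subspaces. SIAM J. Matrix Anal. Appl. 25 (2004), 1074--1109.

\bibitem{BES} C. Beattie, M. Embree, D. C. Sorensen, Convergence of polynomial restart Krylov methods for eigenvalue computations. SIAM Rev. 47 (2005), 492--515.

\bibitem{DMS} S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices. Math. Comp. 43 (1984), 491--499.

\bibitem{EEG} M. Eiermann, O. G. Ernst, S. G\"uttel, Deflated restarting for matrix functions. SIAM J. Matrix Anal. Appl. 32 (2011), 621--641.

\bibitem{For} G. E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method. Numer. Math. 11 (1968), 57--76.

\bibitem{FGS} A. Frommer, S. G\"uttel, M. Schweitzer, Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices. SIAM J. Matrix Anal. Appl. 35 (2014), 1602--1624.

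\bibitem{Kny} A. V. Knyazev, Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem. Soviet J. Numer. Anal. Math. Modelling 2 (1987), 371--396.

\bibitem{KW} J. Kuczy\'nski, H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13 (1992), 1094--1122.

\bibitem{LSY} R. B. Lehoucq, D. C. Sorensen, C. Yang, ARPACK Users' Guide. SIAM, Philadelphia, 1998.

\bibitem{MMM} R. A. Meyer, C. Musco, C. Musco, On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. Proc. ACM-SIAM Symposium on Discrete Algorithms (2024).

\bibitem{Mor} R. B. Morgan, On restarting the Arnoldi method for large nonsymmetric eigenvalue problems. Math. Comp. 65 (1996), 1213--1230.

\bibitem{MM} C. Musco, C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition. Advances in Neural Information Processing Systems 28 (2015).

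\bibitem{Par} B. N. Parlett, The Symmetric Eigenvalue Problem. SIAM, Philadelphia, 1998.

\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. Proc. 50th ACM Symposium on Theory of Computing (2018).

\bibitem{Sor} D. C. Sorensen, Implicit application of polynomial filters in a $k$-step Arnoldi method. SIAM J. Matrix Anal. Appl. 13 (1992), 357--385.

\bibitem{SSW} A. Stathopoulos, Y. Saad, K. Wu, Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods. SIAM J. Sci. Comput. 19 (1998), 227--245.

\bibitem{Sze} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed. Amer. Math. Soc., Providence, 1975.

\bibitem{WS} K. Wu, H. Simon, Thick-restart Lanczos method for large symmetric eigenvalue problems. SIAM J. Matrix Anal. Appl. 22 (2000), 602--616.

\bibitem{ZN} M. Zhou, K. Neymeyr, Sharp Ritz value estimates for restarted Krylov subspace iterations. Electron. Trans. Numer. Anal. 46 (2017), 424--446.

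}
\end{thebibliography}

\end{document}
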